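\documentclass[10pt]{article}
\usepackage[hmargin=0.9in,height=9.2in]{geometry}
\usepackage{amssymb,amsthm,amsmath,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathbf d}
\newcommand{\step}[2]{\smallskip\noindent{\bf #1)} {\it #2}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}

\begin{document}
\title{\bf On the Strong Formulation of Drift and Volatility Uncertainty}
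\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the laws that a controlled path-dependent equation
$dX=b(t,X,\alpha)dt+\sigma(t,X,\alpha)(\beta\,dt+dB)$
can produce when the state and the controls are adapted to the Brownian motion $B$. The coefficients are only Borel, $\sigma$ may degenerate, and the laws need not have a dominating measure. If $\beta$ may be any process that is square integrable in time, then a probability is such a {\it strong law} if and only if it satisfies Blumenthal's zero-one law and charges no Borel set that is null under all strong laws.

The main step shows that outside randomization can be removed, without any change in the law of the path, exactly when the zero-one law holds. This step remains valid if $\beta$ is confined to compact subsets of an arbitrarily small open set, or if $\beta=0$ and the controller can reverse the sign of $\sigma$. In all three cases, a strong law has strong conditional laws if and only if its augmented filtration is right-continuous. This links two standing assumptions of robust optimal stopping. For unrestricted $\beta$, the null-set condition holds for bounded, uniformly elliptic feedback volatilities that are H\"older of exponent above $1/2$, and can fail for every exponent below $1/2$.

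\smallskip\noindent{\bf Keywords:} robust optimal stopping, volatility uncertainty, strong formulation, polar sets, zero-one law, stability under conditioning, path-dependent controlled SDEs.
\end{abstract}

\tableofcontents

\section{Introduction}

We describe the probability class of a control problem with drift and volatility uncertainty in its strong formulation. Consider the equation
\begin{equation}\label{sde}
X_t=\int_0^t b(r,X,\alpha_r)\,dr+\int_0^t\sigma(r,X,\alpha_r)\big(\beta_r\,dr+dB_r\big),\qquad t\in[0,1],
\end{equation}
with Borel, non-anticipating coefficients. Let $\cS$ collect the laws of $X$ that arise when $X$ and the controls $\alpha,\beta$ are adapted to the Brownian motion $B$. A Borel set is {\it polar} if it is null under every member of $\cS$. Our main result, Theorem \ref{thm_polar}, concerns the case where $\beta$ is only required to be square integrable in time. It states that for every probability $P$ on the path space
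\begin{equation}\label{main}
P\in\cS\quad\Longleftrightarrow\quad P\text{ is trivial on }\cF_{0+}\text{ and charges no polar set.}
\end{equation}
So a model that obeys the zero-one law is either reproduced exactly by a strong control, or it gives positive probability to an event that no strong control can produce.

The question comes from the robust optimal stopping problem $\sup_\tau\inf_P\E_P[Y_\tau]$. Bayraktar and Yao \cite{BY} solve it for classes of mutually singular probabilities. Among their assumptions, each probability has a right-continuous augmented filtration, and the class is stable under conditioning. They verify both for \eqref{sde} when $\beta=0$ and the control is the positive definite volatility itself. Their verification reconstructs $B$ from $X$. Related identifiability conditions are imposed in \cite{Nutz} and in Example 3.9 of \cite{NZ}. Such a reconstruction is not available once the drift, or the sign of the volatility, is controlled as well.

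We show that the class then has a different structure. It is a union of mutually singular convex sets (Corollary \ref{cor_convex}). It contains the laws of all solutions that are driven by additional independent Brownian or L\'evy noise (Corollary \ref{cor_factor}). The two assumptions just quoted can fail, but they are equivalent to each other, law by law (Theorem \ref{thm_cond}).

There are three obstacles to \eqref{main}. First, weak approximation by strong controls does not identify $\cS$, because weakly close laws with different volatilities are singular. Second, in the absence of a dominating measure, the condition on polar sets does not supply a density with respect to any strong law. A capacity argument gives only a density with respect to a mixture of strong laws. Third, a mixture needs outside randomness from the very start. It cannot simply be read from an initial piece of $B$, since that piece is already in use driving $X$.

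Theorem \ref{thm_remove} deals with the last obstacle. A small drift, which leaves the law of $X$ unchanged, makes some statistics of $B$ on a short initial interval almost independent of $X$. We use these statistics in place of most of the outside randomness. The small drift needs outside randomness of its own, which we replace in the same way on a much shorter interval, and so on. The law of $X$ is the same at every stage, and no outside randomness is left in the limit.

No continuity or ellipticity of the coefficients is needed for these results. Theorems \ref{thm_remove} and \ref{thm_cond} need one of the three conditions (F), (D), (S) of Section \ref{sec_remove}, and they fail or become vacuous for the identifiable class of \cite{BY}. The equivalence \eqref{main} is proved only for unrestricted $\beta$. In Section \ref{sec_example} we test its polar condition on H\"older feedback volatilities and find the threshold $1/2$. The exponent $1/2$ itself is left open.

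\medskip\noindent{\bf Relevant Literature.}
Classes of strong laws are used to represent $G$-expectations \cite{DHP}, in quasi-sure analysis \cite{STZ}, and in games of control and stopping \cite{BY,BY2,NZ}. Their classical comparison with weak and relaxed formulations is by density, which gives equal values for continuous criteria; see \cite{ENJ,ET} and, for joint laws, \cite{Lacker}. The examples of Tsirelson \cite{Tsirelson}, Barlow \cite{Barlow} and Dubins, Feldman, Smorodinsky and Tsirelson \cite{DFST} show that exact realization is a more delicate matter. The closest earlier work is that of Feyel, \"Ust\"unel and Zakai \cite{FUZ} on the dominated case $b=0$, $\sigma=I$. They show that strong laws are dense in total variation among the absolutely continuous laws, and note that a full characterization was lacking. That case is contained in \eqref{main}, but the zero-one law is automatic there and the polar sets are the Wiener null sets. Our subject is the non-dominated case.

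We borrow several ideas. Passing to a rapidly decreasing sequence of times goes back to Vershik's lacunary isomorphism theorem (see \cite{ES}). Random hashing is used as in privacy amplification \cite{BBR}. The hiding of signs is familiar from Tanaka's equation. The passage from polar sets to mixtures is a result of Mokobodzki type (see Chapter IX of \cite{KL}), and we derive it from the duality theorem of \cite{ADS}. Section \ref{sec_example} uses the generalized coupling of Kulik and Scheutzow \cite{KS}, which they designed to prove weak uniqueness above the exponent $1/2$. The counterexample there is modelled on \cite{Barlow}, and is analyzed through correlated copies of the noise, as in Tsirelson's notion of cosiness \cite{ES}.

Section \ref{sec_prelim} fixes the notation. Section \ref{sec_remove} treats the removal of randomization and Section \ref{sec_cond} treats conditioning. The main result is stated in Section \ref{sec_polar}, and the examples are in Section \ref{sec_example}. Section \ref{sec_proofs} contains the proofs, and the Appendix contains four technical lemmata.

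\section{Notation and Preliminaries}\label{sec_prelim}

\subsection{The Canonical Space}

Fix $d,e\in\mathbb N$. Let $\Omega$ be the space of continuous paths $\omega:[0,1]\to\R^e$ with $\omega_0=0$, and let $\{\cF_t\}$ be its raw canonical filtration. For a path $y$ in any dimension we set
\[
\|y\|_t:=\sup_{r\le t}|y_r|,\qquad \|y\|:=\|y\|_1,\qquad \Pi_sy:=y_{\cdot\vee s}-y_s .
\]
For random paths, $\dist(\xi,\xi'):=\E[\|\xi-\xi'\|\wedge1]$. We write $|\cdot|_1$ for the $\ell^1$ norm of a vector. We use freely that a Borel map from a Polish space to a separable Banach space is a limit in probability of continuous maps, under any given law.

A probability $P$ on $\Omega$ {\it satisfies the zero-one law} if it is trivial on $\cF_{0+}=\bigcap_{t>0}\cF_t$. We denote by $\cF^P_t$ the $\sigma$-field generated by $\cF_t$ and the $P$-null sets. As in \cite{BY}, $\Omega^s$ is the space of paths on $[s,1]$ that start from $0$, $\omega\otimes_s\tilde\omega$ is the concatenation at $s$, and $P^{s,\omega}$ is the regular conditional law on $\Omega^s$ of the increments after $s$, given $\cF_s$.

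\subsection{Strong and Randomized Solutions}

Let $U$ be a standard Borel space. Let $b$ and $\sigma$ be Borel maps from $[0,1]\times\Omega\times U$ to $\R^e$ and $\R^{e\times d}$ that depend on $(t,\omega)$ only through $(t,\omega_{\cdot\wedge t})$.

A {\it solution} consists of a filtered probability space with a $d$-dimensional Brownian motion $B$, a continuous adapted process $X$, and progressively measurable processes $\alpha$ and $\beta$ with values in $U$ and $\R^d$. They must satisfy \eqref{sde} and
\begin{equation}\label{cost}
\int_0^1c_t\,dt<\infty\quad\text{a.s.},\qquad\text{where }c_t:=|b(t,X,\alpha_t)|+|\sigma(t,X,\alpha_t)|^2+|\beta_t|^2 .
\end{equation}
We identify $U$ with a Borel subset of $[0,1]$ and record a solution as the continuous process
\[
\Xi:=(X,V),\qquad V:=\Big(\int_0^\cdot\alpha_r\,dr,\ \int_0^\cdot\beta_r\,dr,\ B\Big).
\]
A {\it seed} is a random variable $J$ with values in a Polish space that is measurable at time $0$. In particular it is independent of $B$.

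\begin{definition}
A solution is {\rm randomized} if $\Xi$ is adapted to the augmentation of $\{\sigma(J,B_{\cdot\wedge t})\}_{t\in[0,1]}$ for some seed $J$. It is {\rm strong} if $J$ can be taken constant.
\end{definition}

By Lemma \ref{lem_adapted}, it suffices to check that $\Xi$ is a.s.\ a Borel function of $(J,B)$. For Lipschitz coefficients the state is determined by the controls, and strong solutions are the usual open-loop controls on the Wiener space.

\section{Removal of Randomization}\label{sec_remove}

\noindent{\bf Standing assumption on the controls.} One of the following holds.

\smallskip\noindent({\bf F}) {\it Free drift.} The process $\beta$ is restricted only by \eqref{cost}.

\smallskip\noindent({\bf D}) {\it Drift uncertainty.} A non-empty open set $O\subset\R^d$ is given. The process $\beta$ takes values in a compact subset of $O$, which may depend on the solution.

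\smallskip\noindent({\bf S}) {\it Sign symmetry.} We require $\beta=0$. There is a Borel map $u\mapsto u^*$ of $U$ into itself such that $b(\cdot,\cdot,u^*)=b(\cdot,\cdot,u)$ and $\sigma(\cdot,\cdot,u^*)=-\sigma(\cdot,\cdot,u)$.

\smallskip
From now on all solutions obey the chosen restriction on $\beta$. We denote by $\cS$ and $\cR$ the sets of laws of $X$ over all strong and all randomized solutions, respectively. Case (S) includes the class of laws of $\int\alpha\,dB$ used in \cite{DHP}, whenever the set $U$ of matrices satisfies $U=-U$.

\begin{thm}\label{thm_remove}
Under {\rm(F)}, {\rm(D)} or {\rm(S)},
\[
\cS=\{P\in\cR:\ P\text{ satisfies the zero-one law}\}.
\]
Moreover, let $(X,V)$ be a randomized solution whose state satisfies the zero-one law, and let $\eps\in(0,1)$. Then some strong solution has the same joint law of $(X,\Pi_\eps V)$.
\end{thm}

The zero-one law is imposed only on the state. The seed, and the way in which the controls use it, are arbitrary.

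\begin{cor}\label{cor_convex}
Let $P,Q\in\cS$ and $\lambda\in(0,1)$. Then $\lambda P+(1-\lambda)Q\in\cS$ if and only if $P=Q$ on $\cF_{0+}$. Otherwise $P$ and $Q$ are singular on $\cF_{0+}$.
\end{cor}

\begin{cor}\label{cor_factor}
Suppose that a solution is adapted to the augmented filtration of $(B,N)$, where $N$ is a L\'evy process independent of $B$. Then the law of its state belongs to $\cS$.
\end{cor}

For example, take $b=0$, $\sigma=u$ and $U=\R$ in case (S). The price increments in Heston's two-factor model then have exactly the law of a stochastic integral in the filtration of one scalar Brownian motion.

\section{Stability under Conditioning}\label{sec_cond}

Let $\cS(s,\omega)$ and $\cR(s,\omega)$ be the classes on $\Omega^s$ that correspond to the coefficients $b(r,\omega\otimes_s\cdot,u)$ and $\sigma(r,\omega\otimes_s\cdot,u)$, $r\in[s,1]$.

\begin{thm}\label{thm_cond}
Assume {\rm(F)}, {\rm(D)} or {\rm(S)}. For $P\in\cS$ and $s\in(0,1)$,
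\[
P^{s,\omega}\in\cS(s,\omega)\ \text{ for $P$-a.e. }\omega\quad\Longleftrightarrow\quad\cF^P_{s+}=\cF^P_s .
\]
In particular, $P$ has strong conditional laws at all times if and only if $\{\cF^P_t\}$ is right-continuous.
\end{thm}

The first property is condition (P1) of \cite{BY}, and the second is part of their condition (P0).

\begin{rem}\label{rem_coin}
Let $d=e=1$, $b=0$, $\sigma=u$ and $U=[1,2]$. Let $P$ be the martingale law with volatility $1$ until time $1/2$, and with volatility $1$ or $2$ afterwards according to an independent fair coin. Theorem \ref{thm_remove} shows that $P\in\cS$ under {\rm(D)} with $O=(-\eps,\eps)$, for every $\eps>0$. Its filtration is not right-continuous at $1/2$. So both {\rm(P0)} and {\rm(P1)} fail for $\cS$ under arbitrarily small drift uncertainty. If $\beta=0$ is imposed, then $P$ is not a strong law, by Proposition 6.2 of \cite{BY}. Hence the standing assumption cannot be dropped from Theorem \ref{thm_remove}.
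\end{rem}

\section{The Characterization by Polar Sets}\label{sec_polar}

Let (F) hold throughout this section. We first record a property of the randomized class.

\begin{prop}\label{prop_ac}
If $P\ll P'$ and $P'\in\cR$, then $P\in\cR$.
\end{prop}

\begin{thm}\label{thm_polar}
Assume {\rm(F)}, and let $P$ be a probability on $\Omega$.

\noindent{\rm(1)} $P\in\cR$ if and only if $P$ charges no polar set.

\noindent{\rm(2)} $P\in\cS$ if and only if $P$ satisfies the zero-one law and charges no polar set.
\end{thm}

\begin{cor}\label{cor_polar}
Assume {\rm(F)}.

\noindent{\rm(1)} The class $\cS$ is closed in total variation and under absolutely continuous changes of measure.

\noindent{\rm(2)} If $P$ satisfies the zero-one law, there is a polar set $N$ such that either $P(N)=1$ or $P(\,\cdot\,|N^c)\in\cS$.

\noindent{\rm(3)} A probability $P$ that satisfies the zero-one law belongs to $\cS$ if and only if
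\begin{equation}\label{value}
\sup_\tau\E_P[Y_\tau]\ \ge\ \inf_{Q\in\cS}\,\sup_\tau\E_Q[Y_\tau]
\end{equation}
for every bounded, $\{\cF_t\}$-adapted RCLL reward $Y$. Here $\tau$ runs over the $[0,1]$-valued stopping times.
\end{cor}

By (3), the upper values of the robust optimal stopping problems determine the class $\cS$ itself, and not just a closed convex hull of it.

\begin{rem}
Let $\mathcal P\subset\cS$ be the class of strong laws with $\beta=0$, for instance the class in Section 6 of \cite{BY}. Suppose that $P$ satisfies the zero-one law and vanishes on every Borel set that is null under all of $\mathcal P$. Then $P\in\cS$. No semimartingale property of $P$ has to be assumed.
\end{rem}

\section{Example: H\"older Feedback Volatilities}\label{sec_example}

In this section (F) holds, $e=d$, $b=0$, $\sigma(t,\omega,u)=u$, and $U$ is a bounded Borel set of $d\times d$ matrices. The set $U$ may consist of positive definite matrices only.

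\begin{thm}\label{thm_holder}
{\rm(1)} Let $\gamma\in(1/2,1]$, let $E$ be a Polish space, and let $\varsigma:[0,1]\times\Omega\times E\to U$ be a Borel map with invertible values such that
\[
|\varsigma^{-1}|\le L,\qquad|\varsigma(t,\omega,j)-\varsigma(t,\omega',j)|\le L\|\omega-\omega'\|_t^\gamma .
\]
Let $X$ be any weak solution of $dX_t=\varsigma(t,X,J)\,dW_t$, $X_0=0$, where $J$ is measurable at time $0$. Then the law of $X$ charges no polar set. Consequently, a probability that is absolutely continuous with respect to it belongs to $\cS$ if and only if it satisfies the zero-one law.

\smallskip\noindent{\rm(2)} Let $\gamma\in(0,1/2)$, $d=1$ and $U\supset[1,3]$. There is a Borel map $\varsigma:[0,1]\times\R\to[1,3]$, $\gamma$-H\"older in $x$ uniformly in $t$, such that the law of the weak solution of $dX_t=\varsigma(t,X_t)\,dW_t$, $X_0=0$, satisfies the zero-one law and is carried by a polar set.
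\end{thm}

Part (2) shows that the polar condition cannot be omitted from Theorem \ref{thm_polar}, even for uniformly elliptic Markov martingales.

\section{Proofs}\label{sec_proofs}

\subsection{Proofs of the results in Section \ref{sec_remove}}

In the next two lemmata, $\Xi$ is a randomized solution with seed $J$, and $\kappa\in(0,1/2]$. Under (D) we take $\kappa$ so small that the closed $2\kappa$-neighborhood of the range of $\beta$ lies in $O$.

\begin{lemm}\label{lem_hide}
Let $s\in(0,1)$, $\delta>0$, and let $p$ be a probability vector on $\{1,\dots,m\}$. On an extension of the probability space there is a randomized solution $\Xi^\flat$ with
\begin{equation}\label{flat}
X^\flat=X,\qquad|\beta^\flat-\beta|\le2\kappa,\qquad c^\flat\le2c+2 ,
\end{equation}
and there is a Borel map $\chi$ with values in $\{1,\dots,m\}$, depending only on the path up to time $s$, such that
\begin{equation}\label{hash}
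\E\,\big|\PP\big(\chi(B^\flat)=\cdot\,\big|\,X_{\cdot\wedge s}\big)-p\big|_1<\delta .
\end{equation}
\end{lemm}

\noindent{\bf Proof:}
\step{1}{Case {\rm(S)}.} Divide $[0,s]$ into $n$ equal intervals. Let $K=(K_1,\dots,K_n)$ be fair signs, independent of each other and of $(J,B)$. On the $i$-th interval replace $(\alpha,dB)$ by $(\alpha^*,-dB)$ if $K_i=-1$. This gives a randomized solution $\Xi^\flat$ with seed $(J,K)$ and the same state. The signs of the $n$ increments of the first coordinate of $B^\flat$ are uniform on $\{\pm1\}^n$ and independent of $(J,B)$. For large $n$, some function $\chi$ of these signs has a law within $\delta$ of $p$.

\step{2}{Cases {\rm(F)} and {\rm(D)}: we add a drift that does not change the state.}
Let $y$ be the first coordinate of $B$, and set $\tau:=s\wedge\inf\{t:|y_t|=1\}$. Take distinct numbers $u_1,\dots,u_M\in[-1,1]$ with sum zero. Extend the space by a variable $K$ with
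\[
\PP(K=k\,|\,J,B)=\rho_k:=(1+\kappa u_ky_\tau)/M,\qquad k=1,\dots,M .
\]
The density process of $\PP(\,\cdot\,|K=k)$ in the filtration of $(J,B)$ is $1+\kappa u_ky_{t\wedge\tau}$. Let $e_1$ be the first unit vector, and set
\[
h^k_t:=\one_{\{t\le\tau\}}\frac{\kappa u_k}{1+\kappa u_ky_t},\qquad B^\flat:=B-e_1\int_0^\cdot h^K_r\,dr,\qquad\beta^\flat:=\beta+h^Ke_1,\qquad\alpha^\flat:=\alpha .
\]
By Girsanov's theorem, $B^\flat$ is a Brownian motion for the filtration $\{\sigma(J,K,B_{\cdot\wedge t})\}$. Since $\beta^\flat dt+dB^\flat=\beta\,dt+dB$ and $|h^k|\le2\kappa$, we obtain a solution that satisfies \eqref{flat}. Up to time $\tau$, the path $y$ solves an integral equation driven by $B^\flat$, whose coefficient is Lipschitz on $[-1,1]$. So $B$ is a function of $(K,B^\flat)$, and $\Xi^\flat$ is randomized with seed $(J,K)$.

\step{3}{We choose $\chi$ at random.}
The map $u\mapsto\kappa u/(1+\kappa uy_t)$ is strictly increasing, and $\tau>0$. Hence the numbers $z_k:=y_s-\int_0^sh^k_r\,dr$ are distinct. The first coordinate of $B^\flat_s$ is $z_K$.

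Partition $\R$ into intervals of length $\ell$, and color them independently with law $p$. Let $\chi(B^\flat)$ be the color of $z_K$. For a fixed coloring, its conditional law given $(J,B)$ is $q$, where $q_i:=\sum_k\rho_k\one_{\{z_k\text{ has color }i\}}$. The average of $\E\sum_i(q_i-p_i)^2$ over the colorings is at most
\[
\E\sum_{k,k'}\rho_k\rho_{k'}\one_{\{z_k,\,z_{k'}\text{ lie in the same interval}\}} .
\]
As $\ell\to0$, this tends to $\E\sum_k\rho_k^2\le2/M$. So for small $\ell$ some coloring satisfies $\E|q-p|_1\le(3m/M)^{1/2}$. We take $M$ large. Since $X$ is a function of $(J,B)$, Jensen's inequality gives \eqref{hash}. \qed

\begin{lemm}\label{lem_glue}
Suppose that the law of $X$ satisfies the zero-one law, and let $\eta>0$. For every sufficiently small $s>0$ there is a randomized solution $\Xi'=(X',V')$ such that

\noindent{\rm(i)} $(X',\Pi_sV')$ has the law of $(X,\Pi_sV)$;

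\noindent{\rm(ii)} on $[0,s]$, $\Xi'$ coincides with a solution $\Xi^\flat$ that satisfies \eqref{flat};

\noindent{\rm(iii)} $\dist(\Xi',f(B'))<\eta$ for some continuous map $f$.
\end{lemm}

\noindent{\bf Proof:}
\step{1}{We single out a finite part of the seed.}
Write $\Xi=F(J,B)$. The Borel $\sigma$-field of the seed space is generated by an increasing sequence of finite partitions. So there are a variable $G=G(J)$ with values in some set $\{1,\dots,m\}$, and continuous maps $f_1,\dots,f_m$, such that
\begin{equation}\label{finite}
\dist\big(\Xi,f_G(B)\big)<\eta .
\end{equation}
Let $p$ be the law of $G$. The zero-one law and backward martingale convergence give
\[
\delta(s):=\E\,\big|\PP(G=\cdot\,|\,X_{\cdot\wedge s})-p\big|_1\longrightarrow0\qquad\text{as }s\to0 .
\]
For given $s$, take $\Xi^\flat$ and $\chi$ from Lemma \ref{lem_hide} with $\delta=s$, and let $J^\flat$ be the seed of $\Xi^\flat$.

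\step{2}{At time $s$ we draw the unobserved past anew.}
Let $\zeta$ be a uniform variable and $B^+$ a Brownian motion, independent of each other and of all the above. We apply two transition kernels, both realized by means of $\zeta$. First, given $X_{\cdot\wedge s}$ and $\chi(B^\flat)$, draw $\tilde G$ from a maximal coupling of the conditional laws of $\chi(B^\flat)$ and of $G$ given $X_{\cdot\wedge s}$. Second, draw $(\tilde J,\tilde y)$ from the regular conditional law of $(J,B_{\cdot\wedge s})$ given $(X_{\cdot\wedge s},G)$, evaluated at $(X_{\cdot\wedge s},\tilde G)$.

Then $(\tilde J,\tilde y)$ is a Borel function of $(X_{\cdot\wedge s},\chi(B^\flat),\zeta)$, and $(X_{\cdot\wedge s},\tilde J,\tilde y)$ has the law of $(X_{\cdot\wedge s},J,B_{\cdot\wedge s})$. Also $\tilde G=G(\tilde J)$ a.s., and
\begin{equation}\label{couple}
\PP\big(\tilde G\ne\chi(B^\flat)\big)\le s+\delta(s).
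\end{equation}
Set $\tilde B:=\tilde y+\Pi_sB^+$ and $\tilde\Xi=(\tilde X,\tilde V):=F(\tilde J,\tilde B)$. The pair $(\tilde J,\tilde\Xi)$ has the law of $(J,\Xi)$. Since $X_{\cdot\wedge s}$ is a.s.\ a function of $(J,B_{\cdot\wedge s})$, we have $\tilde X=X$ on $[0,s]$.

\step{3}{We join the two solutions.} Define
\[
X':=\tilde X,\qquad V':=V^\flat_{\cdot\wedge s}+\Pi_s\tilde V .
\]
Then $B'=B^\flat_{\cdot\wedge s}+\Pi_sB^+$ is a Brownian motion independent of $J':=(J^\flat,\zeta)$. Up to time $s$, the process $\Xi'$ equals $\Xi^\flat$ and is adapted to the filtration of $(J',B')$. In that filtration $(\tilde J,\tilde y)$ is known at time $s$, so $\Xi'$ stays adapted afterwards. Equation \eqref{sde} holds on $[0,s]$ because it holds for $\Xi^\flat$. It holds on $[s,1]$ because it holds for $\tilde\Xi$ and the coefficients involve only the path of the state and the current control. So $\Xi'$ is a randomized solution that satisfies (i) and (ii).

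As $s\to0$, the bound $\|\Xi'-\tilde\Xi\|\le\|V^\flat\|_s+\|\tilde V\|_s$ tends to $0$ in probability, by \eqref{flat}. The law of $(\tilde G,\tilde\Xi)$ does not depend on $s$, the maps $f_i$ are continuous, and $\chi(B')=\chi(B^\flat)$. Hence \eqref{finite} and \eqref{couple} give $\dist\big(\Xi',f_{\chi(B')}(B')\big)<\eta$ for small $s$. Approximating the Borel map $y\mapsto f_{\chi(y)}(y)$ by a continuous one yields (iii). \qed

\pf{Theorem \ref{thm_remove}}
Strong laws satisfy the zero-one law, by Blumenthal's law for $B$. Conversely, let $\Xi^0$ be a randomized solution whose state satisfies the zero-one law, and let $\eps\in(0,1)$.

\step{1}{We iterate Lemma \ref{lem_glue}.}
Fix $\kappa_n\in(0,1/2]$ with $\sum_n2\kappa_n\le r$. Under (D), we choose $r>0$ so that the closed $r$-neighborhood of the range of $\beta^0$ lies in $O$. We construct randomized solutions $\Xi^n$, continuous maps $f_n$ and times $\eps=s_0>s_1>\cdots$ such that $\dist(\Xi^n,f_n(B^n))<2^{-n}$ for $n\ge1$.

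Given $\Xi^n$, choose $s=s_{n+1}<s_n/2$ so small that Lemma \ref{lem_glue} applies with $\eta=2^{-n-1}$ and $\kappa=\kappa_n$, and that
\begin{align}
&\PP\Big(\int_0^{s}(2c^n_t+2)\,dt>2^{-n}\Big)<2^{-n},\label{small}\\
&\dist\big((X^n,\Pi_sV^n),\,f_n(\Pi_sB^n)\big)<2^{-n}\qquad\text{if }n\ge1 .\label{keep}
\end{align}
The last requirement can be met because $f_n$ is continuous. The lemma provides $\Xi^{n+1}$ and $f_{n+1}$.

\step{2}{We pass to a projective limit.}
Let $\lambda_n$ be the law of $(X^n,\Pi_{s_{n+1}}V^n)$. By (i), the map $(x,v)\mapsto(x,\Pi_{s_{n+1}}v)$ sends $\lambda_{n+1}$ to $\lambda_n$. Kolmogorov's extension theorem gives processes $X$ and $V^{[n]}$, $n\ge0$, on one space such that
\[
(X,V^{[n]})\sim\lambda_n,\qquad\Pi_{s_{n+1}}V^{[n+1]}=V^{[n]} .
\]
These define controls $\alpha,\beta$ on $(0,1]$, and hence the process $c$ of \eqref{cost}. The integral of $c$ over $[s_{n+2},s_{n+1}]$ has the same law as that of $c^{n+1}$. By (ii), \eqref{flat} and \eqref{small}, it exceeds $2^{-n}$ with probability less than $2^{-n}$. So \eqref{cost} holds by the Borel--Cantelli lemma.

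For $k>n$ we have $V^{[k]}-V^{[n]}=V^{[k]}_{\cdot\wedge s_{n+1}}$. Its first two components are bounded by $s_{n+1}$ and $\int_0^{s_{n+1}}|\beta_t|dt$. Its last component is a Brownian motion run for a time less than $s_{n+1}$. Thus $V^{[n]}$ converges uniformly in probability to a process $V=(\int\alpha,\int\beta,B)$ with $\Pi_{s_{n+1}}V=V^{[n]}$.

\step{3}{The limit $\Xi=(X,V)$ is a strong solution.}
For $t>s_{n+1}$, the increments of $B$ after $t$ are Brownian and independent of $(X,V^{[n]})_{\cdot\wedge t}$. Letting $n\to\infty$ shows that $B$ is a Brownian motion in the filtration of $\Xi$. Equation \eqref{sde} holds on each $[s_{n+1},1]$, since this is a property of $\lambda_n$. By \eqref{cost} it holds on $[0,1]$. Under (S) we have $\beta=0$. Under (D) every $\beta^n$, and hence $\beta$, stays in the closed $r$-neighborhood of the range of $\beta^0$.

By \eqref{keep}, $\dist\big((X,V^{[n]}),f_n(\Pi_{s_{n+1}}B)\big)<2^{-n}$. So $\Xi$ is a limit in probability of functions of $B$, and it is strong by Lemma \ref{lem_adapted}. Finally $(X,V^{[0]})\sim\lambda_0$ and $s_1<\eps$, which gives the last assertion. \qed

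\pf{Corollaries \ref{cor_convex} and \ref{cor_factor}}
The mixture $\lambda P+(1-\lambda)Q$ belongs to $\cR$, with a coin as the seed. Since $P$ and $Q$ take only the values $0$ and $1$ on $\cF_{0+}$, they either agree or are singular there. The mixture satisfies the zero-one law exactly in the first case. In Corollary \ref{cor_factor}, take the whole path of $N$ as the seed, and apply Blumenthal's law to the L\'evy process $(B,N)$. In both cases Theorem \ref{thm_remove} concludes the proof. \qed

\subsection{Proofs of the results in Section \ref{sec_cond}}

\pf{Theorem \ref{thm_cond}}
Let $\Xi$ be a strong solution with state law $P$, and condition on $X_{\cdot\wedge s}=\omega_{\cdot\wedge s}$. For $P$-a.e.\ $\omega$, the process $\Pi_sB$ remains a Brownian motion independent of $J:=B_{\cdot\wedge s}$, and $\Xi$ remains adapted to the filtration of $(J,\Pi_sB)$. The stochastic integral over $[s,1]$ is an a.s.\ limit of elementary integrals whose integrands converge a.s.\ in $L^2(dt)$. Both convergences survive the conditioning for a.e.\ $\omega$, and so does the equation. Hence $P^{s,\omega}\in\cR(s,\omega)$ for a.e.\ $\omega$.

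By Theorem \ref{thm_remove} on $[s,1]$, such a law belongs to $\cS(s,\omega)$ if and only if it satisfies the zero-one law at its initial time. Lemma \ref{lem_germ} gives the equivalence. Right-continuity at time $0$ is the zero-one law of $P$. \qed

\subsection{Proofs of the results in Section \ref{sec_polar}}

\pf{Proposition \ref{prop_ac}}
Let $\Xi=F(J,B)$ be a randomized solution with state law $P'$. We work on the canonical space of $(J,B)$, with its probability $\PP$ and its filtration.

\step{1}{Every probability $\QQ\ll\PP$ satisfies $\QQ\ge\frac12\QQ_1$ for some probability $\QQ_1$ under which the law of $X$ belongs to $\cR$.}
By Girsanov's theorem, $B=W+\int\theta\,dt$ under $\QQ$, where $W$ is a Brownian motion and $\int_0^1|\theta_t|^2dt<\infty$ a.s. Call a process {\it simple} if, on each interval $[t_k,t_{k+1})$ of a finite deterministic partition, it is a Borel function of $(J,B_{\cdot\wedge t_k})$. Set $\eps_n:=2^{-n-2}$ for $n\ge1$. Choose simple processes $\psi^n$ such that
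\[
S^n_t:=\sup_{r\le t}\Big|\int_0^r(\psi^n-\theta)\cdot dW\Big|\ \vee\ \int_0^t|\psi^n_r-\theta_r|^2dr
\]
satisfies $\QQ(S^n_1\ge\eps_n)\le2^{-n}$. Take Borel, non-anticipating versions of the $S^n$. On a Borel set $\Lambda$ of full $\QQ$-measure, they are all continuous and non-decreasing, and $S^n_1<\eps_n$ for some $n$. On $\Lambda$, the process
\[
\nu_t:=\min\{n:S^n_t<\eps_n\}
\]
is non-decreasing, right-continuous, and takes finitely many values. Put $\psi_t:=\psi^{\nu_t}_t$ and $h:=\psi-\theta$. Summing over the intervals $\{\nu=n\}$ gives
\[
\Big|\int_0^th\cdot dW\Big|\le\sum_n2\eps_n=\frac12,\qquad\int_0^1|h_t|^2dt\le\frac14 .
\]
So the stochastic exponential of $\int h\cdot dW$ is a martingale bounded by $e^{1/2}<2$. It defines a probability $\QQ_1\le2\QQ$, under which $\hat B:=B-\int\psi\,dt$ is a Brownian motion.

The map $(J,B)\mapsto(J,\hat B)$ is injective on $\Lambda$. To see this, suppose that two points of $\Lambda$ have the same image and that their paths agree on $[0,t]$ with $t<1$. Then $\nu_t$ has the same value for both, and $\nu$ keeps that value on a right neighborhood of $t$. Since $\psi^{\nu_t}$ is simple, the two drifts agree on a right neighborhood of $t$, and so do the two paths. Hence the paths agree on $[0,1]$. By the Lusin--Souslin theorem, $B$ is a.s.\ a Borel function of $(J,\hat B)$. Thus $(X,\alpha,\beta+\psi,\hat B)$ is a randomized solution under $\QQ_1$.

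\step{2}{We exhaust the measure.}
Let $\QQ:=\frac{dP}{dP'}(X)\cdot\PP$. Apply Step 1 to $\QQ$, then to the probability $2\QQ-\QQ_1$, and so on. This gives $\QQ=\sum_{n\ge1}2^{-n}\QQ_n$. So $P$ is a countable mixture of members of $\cR$. Adding the index $n$ to the seed shows that $P\in\cR$. \qed

\pf{Theorem \ref{thm_polar}}
{\bf 1)} Conditionally on its seed, a randomized solution is a.s.\ a strong solution; the equation survives as in the proof of Theorem \ref{thm_cond}. So members of $\cR$ charge no polar set. Conversely, suppose that $P$ charges no polar set. Lemma \ref{lem_mix} gives $P'\in\cR$ with $P\ll P'$, and Proposition \ref{prop_ac} gives $P\in\cR$.

\smallskip\noindent{\bf 2)} This follows from part (1) and Theorem \ref{thm_remove}. \qed

\pf{Corollary \ref{cor_polar}}
Both conditions of Theorem \ref{thm_polar} (2) pass to total variation limits and to absolutely continuous probabilities, which proves (1). For (2), take a polar set $N$ of maximal $P$-measure. It exists because countable unions of polar sets are polar.

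In (3), the inequality is clear for $P\in\cS$. Conversely, let $N$ be polar and take $Y_t:=\one_{\{t=1\}}\one_{N^c}$. The left side of \eqref{value} is $1-P(N)$ and the right side is at least $1$. So $P(N)=0$, and Theorem \ref{thm_polar} applies. \qed

\subsection{Proofs of the results in Section \ref{sec_example}}

\pf{Theorem \ref{thm_holder} (1)}
We work in the augmented filtration of $(J,X)$, in which $W=\int\varsigma^{-1}dX$ is a Brownian motion.

\step{1}{There are processes $g^\delta$ and $\hat X^\delta$ such that $\hat X^\delta$ is adapted to the filtration of $(J,W+\int g^\delta dt)$, and such that $g^\delta\to0$ uniformly and $\dist(X,\hat X^\delta)\to0$ as $\delta\to0$.}

Since $\gamma>1/2$, we can fix $a\in(0,1/2)$ and $\kappa\in(0,1)$ with $\gamma+a(1-\kappa)>1$. Let $\lambda:=\delta^{\kappa-1}$. Choose a finite grid, write $[t]$ for the last grid point not after $t$, and make the grid so fine that
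\[
\PP\Big(\sup_t\|X_{\cdot\wedge t}-X_{\cdot\wedge[t]}\|\ge\delta\Big)\le\delta .
\]
Solve, one grid interval at a time,
\[
d\hat X_t=\varsigma(t,\hat X_{\cdot\wedge[t]},J)\,dW_t+\lambda(X_t-\hat X_t)\one_{\{t\le\tau\}}dt,\qquad\hat X_0=0 .
\]
Here $\tau$ is the first time at which $|X_t-\hat X_t|$ or $\|X_{\cdot\wedge t}-X_{\cdot\wedge[t]}\|$ reaches $\delta$. Set
\[
g_t:=\lambda\,\varsigma(t,\hat X_{\cdot\wedge[t]},J)^{-1}(X_t-\hat X_t)\one_{\{t\le\tau\}},\qquad\hat W:=W+\int_0^\cdot g_t\,dt .
\]
Then $|g|\le L\delta^\kappa$. Also $d\hat X_t=\varsigma(t,\hat X_{\cdot\wedge[t]},J)\,d\hat W_t$, so $\hat X$ is adapted to the filtration of $(J,\hat W)$.

Let $M:=\int_0^{\cdot\wedge\tau}\big(\varsigma(t,X,J)-\varsigma(t,\hat X_{\cdot\wedge[t]},J)\big)dW_t$. Its integrand is bounded by $L(2\delta)^\gamma$. By the Burkholder--Davis--Gundy inequality and Kolmogorov's criterion, its $a$-H\"older seminorm satisfies $\E[M]_a\le C\delta^\gamma$, with $C$ independent of $\delta$. For $t\le\tau$, variation of constants gives
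\[
|X_t-\hat X_t|=\Big|e^{-\lambda t}M_t+\lambda\int_0^te^{-\lambda(t-r)}(M_t-M_r)\,dr\Big|\le2\lambda^{-a}[M]_a .
\]
Therefore $\PP(\tau\le1)\le\delta+2C\delta^{\gamma+a(1-\kappa)-1}\to0$, which proves the claim.

\step{2}{A category argument makes the approximation exact.}
Let $\mathbb B$ be the set of progressively measurable processes $G$ with $|G|\le1$. It is complete in $L^2(dt\times d\PP)$. Define
\[
D(G):=\inf_f\ \dist\Big(X,\ f\Big(J,W+\int_0^\cdot G_t\,dt\Big)\Big).
\]
The infimum is the same over continuous maps and over Borel maps. So $D$ is upper semicontinuous.

We show that the open set $\{D<\eta\}$ is dense for each $\eta>0$. Consider the processes $\psi_t(J,X)=\sum_k\varphi_k(J,X_{\cdot\wedge t_k})\one_{[t_k,t_{k+1})}(t)$, with finitely many continuous $\varphi_k$ such that $\sup|\varphi_k|<1$. They are dense in $\mathbb B$. For such a $\psi$, the process $G^\delta:=g^\delta+\psi(J,\hat X^\delta)$ belongs to $\mathbb B$ for small $\delta$ and converges to $\psi(J,X)$. Moreover,
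\[
W+\int_0^\cdot G^\delta_t\,dt=\hat W+\int_0^\cdot\psi_t(J,\hat X^\delta)\,dt .
\]
This path and $J$ determine $\hat W$ and $\hat X^\delta$ by induction on $k$. Indeed, $\hat W$ on $[0,t_k]$ determines $\hat X^\delta$ on $[0,t_k]$, hence $\psi$ on $[t_k,t_{k+1})$, hence $\hat W$ on $[0,t_{k+1}]$. So $D(G^\delta)\le\dist(X,\hat X^\delta)\to0$.

By Baire's theorem, $D(G)=0$ for some $G\in\mathbb B$. Then $X$ is a function of $(J,B)$, where $B:=W+\int G\,dt$. Under an equivalent probability $B$ is a Brownian motion, and $(X,\varsigma(\cdot,X,J),-G,B)$ is a randomized solution. So the law of $X$ is equivalent to a member of $\cR$. Both assertions now follow from Theorem \ref{thm_polar}. \qed

\pf{Theorem \ref{thm_holder} (2)}
\step{1}{The coefficient.}
Let $r_k(t):=(-1)^{\lfloor2^kt\rfloor}$ be the Rademacher functions. With $c_0:=(2^\gamma-1)/2$, set
\[
\varsigma(t,x):=2+c_0\sum_{n\ge1}2^{-\gamma n}\big(r_{4n+1}(t)\cos2^nx+r_{4n+2}(t)\sin2^nx\big).
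\]
It takes values in $[1,3]$ and is $\gamma$-H\"older in $x$, uniformly in $t$. The martingale problem is well posed by Theorem 7.2.1 of \cite{SV}. Its solution $P$ satisfies the zero-one law, because conditioning on an event of $\cF_{0+}$ gives another solution.

Let $I$ be a dyadic interval of length $2^{-4n}$. On $I$, the functions $r_k$ with $k\le4n$ are constant, and the others are centered and orthonormal for the normalized Lebesgue measure. If $2^{-n}<|x-y|\le2^{1-n}$, Bessel's inequality gives
\begin{equation}\label{bessel}
\frac1{|I|}\int_I\big(\varsigma(t,x)-\varsigma(t,y)\big)^2dt\ \ge\ 4c_0^2\,4^{-\gamma n}\sin^2\big(2^{n-1}(x-y)\big)\ \ge\ \frac{c_0^2}2\,4^{-\gamma n}.
\end{equation}

Let $N$ be the Borel set of paths whose quadratic variation along the dyadic partitions exists and equals $\int_0^\cdot\varsigma^2(t,\omega_t)dt$. For It\^o processes with bounded volatility, the dyadic sums converge a.s.\ to the bracket. So $P(N)=1$. It remains to show that $N$ is polar.

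\step{2}{We compare two correlated copies of a strong solution.}
Suppose that a strong solution has $\PP(X\in N)>0$. For some $R$, the event
\[
E:=\Big\{X\in N,\ [X]_{1/3}\le R,\ \int_0^1|\alpha_t\beta_t|\,dt<R\Big\}
\]
has probability $p>0$. Let $B^\perp$ be an independent Brownian motion, $\rho\in(0,1)$, and $B':=\rho B+\sqrt{1-\rho^2}\,B^\perp$. Define $X',\alpha',\beta',E'$ as the same functions of $B'$, and set $\Delta:=X-X'$. By Lusin's theorem, as $\rho\to1$,
\begin{equation}\label{close}
\|\Delta\|\to0\ \text{ in probability},\qquad\PP(E\cap E')\to p .
\end{equation}

Below, $C$ denotes constants that do not depend on $\rho$, $n$ or $x$. Stop $\Delta$ when $\int|\alpha\beta|dt$ or $\int|\alpha'\beta'|dt$ reaches $R$. Since $U$ is bounded, Tanaka's formula bounds the expected local times of the stopped process by $C$ at all levels. The occupation formula then gives
\begin{equation}\label{occ}
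\E\Big[\one_{E\cap E'}\int_0^1\one_{\{|\Delta_t|\le x\}}\,d\langle\Delta\rangle_t\Big]\le Cx,\qquad x\ge0 .
\end{equation}
On $E\cap E'$ we have $|\alpha_t|=\varsigma(t,X_t)$ and $|\alpha'_t|=\varsigma(t,X'_t)$ for a.e.\ $t$. Hence
\begin{equation}\label{bracket}
\frac{d\langle\Delta\rangle_t}{dt}=\alpha_t^2+\alpha_t'^2-2\rho\alpha_t\alpha'_t\ \ge\ \big(\varsigma(t,X_t)-\varsigma(t,X'_t)\big)^2+2(1-\rho).
\end{equation}
In particular, \eqref{occ} with $x=0$ shows that $\{t:\Delta_t=0\}$ is a.s.\ Lebesgue null on $E\cap E'$.

\step{3}{The difference spends little time near zero.}
Work on $E\cap E'$. Let $I$ be a dyadic interval of length $2^{-4n}$ that contains a time $t_0$ with $2^{-n}<|\Delta_{t_0}|\le2^{1-n}$. On $I$, both $X$ and $X'$ oscillate by at most $R\,2^{-4n/3}=o(2^{-n})$. So for $n\ge n_0(R)$ we have $|\Delta|\le2^{2-n}$ on $I$. Also, replacing $(X_t,X'_t)$ by $(X_{t_0},X'_{t_0})$ changes $\varsigma(t,X_t)-\varsigma(t,X'_t)$ by $o(2^{-\gamma n})$. Thus \eqref{bessel} and \eqref{bracket} give $|I|\le C4^{\gamma n}\int_Id\langle\Delta\rangle$, after enlarging $n_0$. Sum over these intervals and over the scales, and use \eqref{occ}. For $n\ge n_0$ this gives
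\[
\E\Big[\one_{E\cap E'}\int_0^1\one_{\{|\Delta_t|\le2^{1-n}\}}\,dt\Big]\le C\sum_{k\ge n}4^{\gamma k}2^{-k}\le C\,2^{-(1-2\gamma)n}.
\]
By \eqref{close}, the left side tends to $p$ as $\rho\to1$. Since $\gamma<1/2$, letting $n\to\infty$ gives $p=0$, a contradiction. \qed

\appendix
\section{Appendix: Technical Lemmata}

\begin{lemm}\label{lem_adapted}
If a solution $\Xi$ with a seed $J$ is a.s.\ a Borel function of $(J,B)$, then it is randomized with that seed.
\end{lemm}

\noindent{\bf Proof:} The path $\Pi_tB$ is independent of $(J,\Xi_{\cdot\wedge t})$. So for bounded Borel $\varphi$,
\[
\varphi(\Xi_{\cdot\wedge t})=\E[\varphi(\Xi_{\cdot\wedge t})\,|\,J,B]=\E[\varphi(\Xi_{\cdot\wedge t})\,|\,J,B_{\cdot\wedge t}]\qquad\text{a.s.}
\]
This is the required adaptedness. \qed

\begin{lemm}\label{lem_germ}
Let $P$ be a probability on $\Omega$ and $s\in(0,1)$. Then $\cF^P_{s+}=\cF^P_s$ if and only if, for $P$-a.e.\ $\omega$, the law $P^{s,\omega}$ satisfies the zero-one law at its initial time.
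\end{lemm}

\noindent{\bf Proof:} Let $P^\omega$ be the regular conditional law on $\Omega$ given $\cF_s$. The zero-one law for $P^{s,\omega}$ means that $P^\omega$ is trivial on $\cF_{s+}$. Let $\xi$ run over the indicators of a countable algebra that generates $\cF_1$. Let $\xi_n$ be a version of $\E_P[\xi|\cF_{s+1/n}]$, and set $\xi_\infty:=\limsup_n\xi_n$.

The $\sigma$-field $\cF_{s+1/n}$ is countably generated and contains $\cF_s$. So $\xi_n$ is also a version of the conditional expectation under $P^\omega$, for a.e.\ $\omega$. By backward martingale convergence, $\xi_\infty$ is a version of the conditional expectation of $\xi$ given $\cF_{s+}$, under $P$ and under a.e.\ $P^\omega$. Each of the two properties is therefore equivalent to the following: for a.e.\ $\omega$ and every $\xi$, we have $\xi_\infty=\E_{P^\omega}[\xi]$, $P^\omega$-a.s. \qed

\begin{lemm}\label{lem_borel}
Assume {\rm(F)}. The set $\cL$ of laws of strong solutions $\Xi$ is Borel. For $\Gamma\in\cL$, let $\Gamma^X$ denote the law of the state. Then $\int\Gamma^X\,\mu(d\Gamma)\in\cR$ for every probability $\mu$ on $\cL$.
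\end{lemm}

\noindent{\bf Proof:} On the path space of $\Xi$, recover $\alpha$ and $\beta$ as left derivatives. Let $\sigma^n$ be the step process whose value on each dyadic interval of length $2^{-n}$ is the mean of $\sigma(t,X,\alpha_t)$ over the preceding interval, and is zero on the first interval. The integral $I_n:=\int\sigma^ndB$ is defined path by path. On paths that satisfy \eqref{cost}, $\sigma^n$ converges to $\sigma(\cdot,X,\alpha)$ in $L^2(dt)$. Hence $\Gamma\in\cL$ if and only if the following hold under $\Gamma$.

\smallskip\noindent(a) Almost surely the first two components of $V$ are absolutely continuous, $\alpha_t\in U$ for a.e.\ $t$, and \eqref{cost} holds.

\noindent(b) $B$ is a Brownian motion in the canonical filtration.

\noindent(c) $\dist\big(X-\int(b+\sigma\beta)\,dt,\ I_n\big)\to0$.

\noindent(d) $\inf_f\dist(\Xi,f(B))=0$, where $f$ runs over the continuous maps.

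\smallskip
Conditions (a) and (c) are Borel in $\Gamma$, condition (b) is closed, and the infimum in (d) is upper semicontinuous. So $\cL$ is Borel.

Now draw $J$ with law $\mu$, and then $\Xi$ with law $J$. Properties (a)--(c) hold for the resulting process, with $J$ included in the filtration at time $0$. By (d), the conditional law of $\Xi$ given $(J,B)$ is a.s.\ a point mass. Lemma \ref{lem_adapted} shows that $\Xi$ is a randomized solution. \qed

\medskip
The last lemma uses the following consequence of Theorem 5.1 of \cite{ADS}. Let $\mathfrak m$ be a finite Borel measure on a Polish space, and let $\Sigma$ be an analytic set of non-zero finite measures on that space. Set
\[
\mathrm{Mod}(\Sigma):=\inf\Big\{\int f^2d\mathfrak m:\ f\text{ is Borel with values in }[0,\infty]\text{ and }\int f\,d\nu\ge1\text{ for all }\nu\in\Sigma\Big\}.
\]
{\it If $\mathrm{Mod}(\Sigma)>0$, then some probability $\pi$ carried by $\Sigma$ has a barycenter $\int\nu\,\pi(d\nu)$ that is absolutely continuous with respect to $\mathfrak m$.}

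\begin{lemm}\label{lem_mix}
Assume {\rm(F)}. If $P$ charges no polar set, then $P\ll P'$ for some $P'\in\cR$.
\end{lemm}

\noindent{\bf Proof:} Since $\Omega$ is not polar, $\cL$ is not empty. Call the laws $\int\Gamma^X\mu(d\Gamma)$ of Lemma \ref{lem_borel} {\it mixtures}. They are closed under countable convex combinations. So some mixture $P'$ maximizes the mass of the absolutely continuous part of $P$. Let $\mathfrak m$ be the part of $P$ that is singular to $P'$. By maximality, $\mathfrak m$ is singular to every mixture. We have to show that $\mathfrak m=0$.

The set $\Sigma:=\{\nu\ne0:\ \nu\le\Gamma^X\text{ for some }\Gamma\in\cL\}$ is analytic. Suppose that $\mathrm{Mod}(\Sigma)>0$, and take $\pi$ as above. The Jankov--von Neumann theorem gives a universally measurable choice $\nu\mapsto\Gamma_\nu\in\cL$ with $\nu\le\Gamma_\nu^X$. The barycenter of $\pi$ is then non-zero, absolutely continuous with respect to $\mathfrak m$, and dominated by a mixture. This contradicts the singularity of $\mathfrak m$.

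So $\mathrm{Mod}(\Sigma)=0$. Choose admissible functions $f_n$ with $\int f_n^2\,d\mathfrak m\le4^{-n}$, and set $f:=\sum_nf_n$. Then $f<\infty$ holds $\mathfrak m$-a.e., while $\int f\,d\nu=\infty$ for all $\nu\in\Sigma$. For $Q\in\cS$ and $k\in\mathbb N$, the restriction of $Q$ to $\{f\le k\}$ therefore cannot belong to $\Sigma$, and so it vanishes. Hence $\{f<\infty\}$ is polar, and $\mathfrak m(\Omega)=\mathfrak m(f<\infty)\le P(f<\infty)=0$. \qed

\begin{thebibliography}{99}\small

\bibitem{ADS} L. Ambrosio, S. Di Marino and G. Savar\'e, {\it On the duality between $p$-modulus and probability measures}, J. Eur. Math. Soc., 17 (2015), pp.~1817--1853.

\bibitem{Barlow} M. T. Barlow, {\it One dimensional stochastic differential equations with no strong solution}, J. London Math. Soc. (2), 26 (1982), pp.~335--347.

\bibitem{BY} E. Bayraktar and S. Yao, {\it On the robust optimal stopping problem}, SIAM J. Control Optim., 52 (2014), pp.~3135--3175. Numbering as in arXiv:1301.0091.

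\bibitem{BY2} E. Bayraktar and S. Yao, {\it On the robust Dynkin game}, Ann. Appl. Probab., 27 (2017), pp.~1702--1755.

\bibitem{BBR} C. H. Bennett, G. Brassard and J.-M. Robert, {\it Privacy amplification by public discussion}, SIAM J. Comput., 17 (1988), pp.~210--229.

\bibitem{DHP} L. Denis, M. Hu and S. Peng, {\it Function spaces and capacity related to a sublinear expectation: application to $G$-Brownian motion paths}, Potential Anal., 34 (2011), pp.~139--161.

\bibitem{DFST} L. Dubins, J. Feldman, M. Smorodinsky and B. Tsirelson, {\it Decreasing sequences of $\sigma$-fields and a measure change for Brownian motion}, Ann. Probab., 24 (1996), pp.~882--904.

\bibitem{ENJ} N. El Karoui, D. H. Nguyen and M. Jeanblanc-Picqu\'e, {\it Compactification methods in the control of degenerate diffusions: existence of an optimal control}, Stochastics, 20 (1987), pp.~169--219.

\bibitem{ET} N. El Karoui and X. Tan, {\it Capacities, measurable selection and dynamic programming, Part II: application in stochastic control problems}, arXiv:1310.3364.

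\bibitem{ES} M. \'Emery and W. Schachermayer, {\it On Vershik's standardness criterion and Tsirelson's notion of cosiness}, S\'eminaire de Probabilit\'es XXXV, Lecture Notes in Math. 1755, Springer, 2001, pp.~265--305.

\bibitem{FUZ} D. Feyel, A. S. \"Ust\"unel and M. Zakai, {\it The realization of positive random variables via absolutely continuous transformations of measure on Wiener space}, Probab. Surv., 3 (2006), pp.~170--205.

\bibitem{KL} A. S. Kechris and A. Louveau, {\it Descriptive Set Theory and the Structure of Sets of Uniqueness}, Cambridge University Press, 1987.

\bibitem{KS} A. Kulik and M. Scheutzow, {\it Well-posedness, stability and sensitivities for stochastic delay equations: a generalized coupling approach}, Ann. Probab., 48 (2020), pp.~3041--3076.

\bibitem{Lacker} D. Lacker, {\it Dense sets of joint distributions appearing in filtration enlargements, stochastic control, and causal optimal transport}, arXiv:1805.03185.

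\bibitem{Nutz} M. Nutz, {\it A quasi-sure approach to the control of non-Markovian stochastic differential equations}, Electron. J. Probab., 17 (2012), no.~23.

\bibitem{NZ} M. Nutz and J. Zhang, {\it Optimal stopping under adverse nonlinear expectation and related games}, Ann. Appl. Probab., 25 (2015), pp.~2503--2534.

\bibitem{STZ} H. M. Soner, N. Touzi and J. Zhang, {\it Quasi-sure stochastic analysis through aggregation}, Electron. J. Probab., 16 (2011), pp.~1844--1879.

\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, {\it Multidimensional Diffusion Processes}, Springer, 1979.

\bibitem{Tsirelson} B. S. Tsirelson, {\it An example of a stochastic differential equation having no strong solution}, Theory Probab. Appl., 20 (1975), pp.~416--418.

\end{thebibliography}
\end{document}
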